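# THE WORST-CASE RELAXATION INTERVAL OF PARALLEL SUCCESSIVE OVERRELAXATION FOR SYMMETRIC LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The parallel successive overrelaxation (SOR) method of Mangasarian and De Leone is studied on solvable symmetric positive semidefinite linear complementarity problems with positive diagonal. With $k\ge3$ blocks of $m$ rows, it converges on all such problems if and only if $0<\omega<1-(1-2/k)^{1/m}$. With two blocks of $m\ge2$ rows, it converges for $0<\omega<1-e^{-\pi/m}$ and can cycle for $\omega\ge2/(1+\csc(\pi/2m))$; these limits differ by $O(m^{-3})$. The convergence is linear, and for $m\ge2$ it includes factors for which the objective function can increase.

**AMS (MOS) Subject Classifications:** 90C33, 65F10, 65Y05

**Key Words:** Parallel SOR, complementarity problem, relaxation factor, cycling

## 1. Introduction

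This paper asks how far the relaxation factor of the parallel SOR method of Mangasarian and De Leone (Ref. 1) can be raised if the matrix is known only to be positive semidefinite. The method seeks $z\in R^n$ with

$$Mz+q\ge0,\quad z\ge0,\quad z(Mz+q)=0,\tag{1}$$

where $M$ is symmetric. For positive semidefinite $M$ this amounts to minimizing $f(z):=\frac12zMz+qz$ over $z\ge0$. The rows are divided into $k$ blocks, and each processor sweeps its own block using old values for the others. Ref. 1 admits $0<\omega<2/(1+\sigma)$, where $\sigma$ measures the coupling between blocks. For a positive semidefinite matrix with unit diagonal and blocks of $m$ rows, $\sigma$ can be as large as $(k-1)m$. The interval guaranteed for all such matrices is therefore

$$0<\omega<\frac2{1+(k-1)m}.\tag{2}$$

The proof in Ref. 1 uses the descent condition of Ref. 2. Luo and Tseng (Refs. 3-4) later obtained linear convergence of the iterates under that condition. Other results require an H-matrix (Ref. 5), or change the method by enlarging the diagonal (Ref. 6, which also discusses divergence of the unmodified method for linear equations) or by adding a line search (Ref. 7). As far as we know, none enlarges (2) for the unmodified method on all positive semidefinite problems. No argument based on descent at every sweep can do so (Remark 2.3).

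We show that for $k\ge3$ the interval on which the method converges for all solvable problems of this class is exactly

$$0<\omega<1-(1-2/k)^{1/m}.$$

For $k=2$ and $m\ge2$ its right end lies between $1-e^{-\pi/m}$ and $2/(1+\csc(\pi/2m))$. When $m=10$, for instance, (2) gives $0.1818$, while the true value lies between $0.2695$ and $0.2706$. As $m\to\infty$, the interval (2) can thus be stretched by the factor $\pi/2$ for two processors and by $\frac{k-1}2\log\frac k{k-2}$ for $k\ge3$, and by no more. These are worst-case statements. For a loosely coupled matrix the bound of Ref. 1 remains much larger.

Section 2 recalls the algorithm. Section 3 constructs the cycles. Section 4 proves the matching convergence results, which also allow unequal blocks and a different factor for each row (Theorem 4.5). There we combine complementarity at three consecutive sweeps, with weights that depend on the position of a row in its block. An exact interpolation then removes the matrix from the problem and leaves a scalar integral inequality. Inequalities linking different time steps are the multipliers of Zames and Falb (Ref. 8), brought into optimization in Ref. 9. Our continuation argument follows Ref. 10, and a two-step energy like ours appears for Jacobi-type iterations in Ref. 11. The weights, the interpolation and the resulting thresholds appear to be new.

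We write $xy$ for the real scalar product, $d^*$ for the conjugate transpose, $\mathbf 1$ for the vector of ones and $x_+$ for the positive part. The symbol $\|\cdot\|$ denotes the Euclidean or $L^2$ norm. Sweeps are indexed by $\nu$, rows by $\ell$ and blocks by $j$, and $i=\sqrt{-1}$. Functions on intervals are continuous and piecewise smooth.

## 2. Preliminary Background

Throughout, $M$ is symmetric positive semidefinite with positive diagonal $D$, and $I_1,\dots,I_k$ are consecutive blocks of rows. Let $K_{\ell\ell'}:=M_{\ell\ell'}$ if $\ell'<\ell$ lie in the same block, and $K_{\ell\ell'}:=0$ otherwise.

**Algorithm 2.1** (Parallel SOR, Ref. 1) Let $\Omega:=\mathrm{diag}(\omega_\ell)$ with $\omega_\ell>0$, and let $z^0\ge0$. For $\nu=0,1,\dots$, let

$$z^{\nu+1}=\big(z^\nu-\Omega D^{-1}(Mz^\nu+q+K(z^{\nu+1}-z^\nu))\big)_+.$$

**Remark 2.2** The algorithm commutes with the scaling $z\mapsto D^{1/2}z$, so we assume $D=I$ in all proofs. Put $P:=\Omega^{-1}+K$ and $d^\nu:=z^{\nu+1}-z^\nu$. Then $z^{\nu+1}$ is the unique vector satisfying

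$$w^\nu:=Pd^\nu+Mz^\nu+q\ge0,\quad z^{\nu+1}\ge0,\quad w^\nu z^{\nu+1}=0.\tag{3}$$

Consequently

$$f(z^{\nu+1})-f(z^\nu)=d^\nu w^\nu-d^\nu(P-M/2)d^\nu,\qquad d^\nu w^\nu\le0.\tag{4}$$

**Remark 2.3** Take $k$ blocks of $m$ rows, a common factor $\omega>2/(1+(k-1)m)$, and $M=(1-\varepsilon)\mathbf 1\mathbf 1^T+\varepsilon I$. With $z^0=0$ and $q=-P\mathbf 1$, (4) gives

$$f(z^1)-f(z^0)=\tfrac n2\big(1+(1-\varepsilon)(k-1)m-2/\omega\big).$$

This is positive for small $\varepsilon>0$. So descent fails immediately beyond (2).

We need one result of Robinson (Ref. 12).

**Theorem 2.4** (Upper Lipschitz continuity) Let (1) be solvable. There are $c,\eta>0$ such that, whenever $\|q'-q\|\le\eta$, every solution of (1) with $q'$ in place of $q$ lies within $c\|q'-q\|$ of a solution of (1).

When all $\omega_\ell<1$, the relevant quantities will be

$$\rho_j:=\prod_{\ell\in I_j}(1-\omega_\ell).$$

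## 3. Cycles of the Parallel SOR Algorithm

**Lemma 3.1** (Cycles of length two) Let $D=I$, $d>0$ and $(2P-M)d\le0$. For $q:=-Pd$ and $z^0=0$, the iterates are $0,d,0,d,\dots$. If all factors are strictly increased, the same cycle occurs for some problem with a positive definite matrix.

**Proof** Condition (3) holds for the step from $0$ to $d$ with $w=0$, and for the step from $d$ to $0$ with $w=(M-2P)d$. Increasing all factors makes $(2P-M)d<0$. This strict inequality survives when $M$ is replaced by $(1-\varepsilon)M+\varepsilon I$ for small $\varepsilon>0$. ∎

**Theorem 3.2** (Cycling for the matrix of ones) Let all $\omega_\ell\in(0,1)$ and $\sum_j(1-\rho_j)\ge2$. Then Algorithm 2.1 cycles from $z^0=0$ on the solvable problem $M=\mathbf 1\mathbf 1^T$, $q=-\mathbf 1$.

**Proof** Let $d_\ell:=\omega_\ell\prod(1-\omega_{\ell'})$, the product being over the earlier rows $\ell'$ in the block of $\ell$. Telescoping gives $Pd=\mathbf 1$ and $Md=\sum_j(1-\rho_j)\mathbf 1$, so Lemma 3.1 applies. Any $z\ge0$ with $\mathbf 1z=1$ solves (1). ∎

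For two blocks the hypothesis of Theorem 3.2 never holds. We use instead the familiar device of turning a vector by a succession of projections. The two processors turn it through right angles in opposite directions.

**Theorem 3.3** (Cycling with two blocks) Take two blocks of $m\ge2$ rows and the common factor $\omega=2/(1+\csc(\pi/2m))$. There is a solvable problem, with $M$ positive semidefinite of unit diagonal, on which Algorithm 2.1 cycles from $z^0=0$.

**Proof** Put $\alpha:=\pi/2m$, $\varphi:=\pi/4-\alpha/2$ and $\varrho:=\tan\varphi$. Then $\varrho^2=(1-\sin\alpha)/(1+\sin\alpha)=1-\omega$. Identify $R^2$ with the complex plane, with real scalar product $\langle\cdot,\cdot\rangle$, and let

$$x_\ell:=\varrho^\ell e^{i\ell\alpha}\ \ (0\le\ell\le m),\qquad v_\ell:=e^{i((\ell-1)\alpha-\varphi)}\ \ (1\le\ell\le m).$$

Since $\alpha+\varphi=\pi/2-\varphi$,

$$x_{\ell-1}/v_\ell=\varrho^{\ell-1}(\cos\varphi+i\sin\varphi),\qquad x_\ell/v_\ell=\varrho^{\ell-1}(\varrho^2\cos\varphi+i\sin\varphi).$$

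Hence $x_{\ell-1}-x_\ell=d_\ell v_\ell$ with $d_\ell:=\omega\langle v_\ell,x_{\ell-1}\rangle>0$.

For the second block take the conjugates of the $v_\ell$ and the same $d_\ell$. Let $M$ be the Gram matrix of all $2m$ vectors. Telescoping gives $(Pd)_\ell=\langle v_\ell,x_0\rangle$ in both blocks. Since $x_m$ is imaginary,

$$\sum_{\ell=1}^{2m}d_\ell v_\ell=2x_0-x_m-\bar x_m=2x_0.$$

Thus $Md=2Pd$, and Lemma 3.1 applies. The vector $d/2$ solves (1). ∎

## 4. Convergence Beyond the Descent Interval

We first give a convergence criterion that does not require descent. In this section $\lambda:=e^{2ia}$ with $a$ real.

**Lemma 4.1** (Frequency criterion) Let $D=I$ and let (1) be solvable. For a positive diagonal matrix $\Delta$, a nonnegative diagonal matrix $\Lambda$ and a number $C>0$, define

$$\Pi(a,P):=(\Delta+\Lambda\cos^2a)\big((1-\lambda^{-1})P+\lambda^{-1}M\big)+C(1+\lambda)P.$$

Suppose that for $P_0:=\mathrm{diag}(1/\omega^0_\ell)+K$,

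$$\mathrm{Re}\,d^*\Pi(a,P_0)d\ge0\quad\text{for all real }a\text{ and complex }d.\tag{5}$$

If $0<\omega_\ell<\omega_\ell^0$ for all $\ell$, then the iterates of Algorithm 2.1 converge to a solution of (1) at a linear root rate.

**Proof** Let $P_\kappa:=P+\kappa I$ for $\kappa\ge0$. This matrix corresponds to the factors $(1/\omega_\ell+\kappa)^{-1}$. The difference $P_\kappa-P_0$ is positive diagonal, $\mathrm{Re}(1-\lambda^{-1})=2\sin^2a$ and $\mathrm{Re}(1+\lambda)=2\cos^2a$. Hence, for some $\varepsilon>0$ independent of $\kappa$ and $a$,

$$\mathrm{Re}\,d^*\Pi(a,P_\kappa)d\ge\varepsilon\|d\|^2.\tag{6}$$

*Step 1: a summed inequality.* Fix $\kappa$. For any sequence $z^\nu\ge0$ with increments $d^\nu$, put $w^\nu:=P_\kappa d^\nu+Mz^\nu+q$. For $\nu\ge2$ define

$$S^\nu:=d^\nu\Delta(w^\nu-w^{\nu-1})+\tfrac14(d^\nu+d^{\nu-1})\Lambda(w^\nu-w^{\nu-2})+C(d^\nu+d^{\nu-1})w^\nu.$$

If the $w^\nu$ are nonnegative and complementary to $z^{\nu+1}$, then $S^\nu\le0$. Indeed, the three products are componentwise

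$$-z^\nu w^\nu-z^{\nu+1}w^{\nu-1},\qquad-z^{\nu-1}w^\nu-z^{\nu+1}w^{\nu-2},\qquad-z^{\nu-1}w^\nu.$$

Set $d^\nu:=0$ for $\nu<0$, and let

$$g^\nu:=P_\kappa(d^\nu-d^{\nu-1})+Md^{\nu-1},\qquad h^\nu:=f(z^{\nu+1})+f(z^\nu)-\tfrac12d^\nu Md^\nu.$$

For $\nu\ge1$ we have $g^\nu=w^\nu-w^{\nu-1}$ and $h^\nu-h^{\nu-1}=(d^\nu+d^{\nu-1})(Mz^\nu+q)$. Therefore $S^\nu=Q^\nu+C(h^\nu-h^{\nu-1})$, where

$$Q^\nu:=d^\nu\Delta g^\nu+\tfrac14(d^\nu+d^{\nu-1})\Lambda(g^\nu+g^{\nu-1})+C(d^\nu+d^{\nu-1})P_\kappa d^\nu.$$

Suppose the increments are square summable, and let $\hat d:=\sum d^\nu\lambda^{-\nu}$. By Parseval's identity, $\sum_{\nu\ge0}Q^\nu$ is the mean of $\mathrm{Re}\,\hat d^*\Pi(a,P_\kappa)\hat d$ over the unit circle. Also $\liminf h^\nu\ge2f_*$, where $f_*:=\min_{z\ge0}f$. So (6) gives

$$\liminf_{N\to\infty}\sum_{\nu=2}^NS^\nu\ge\varepsilon\sum_{\nu\ge0}\|d^\nu\|^2-c_\kappa G,\tag{7}$$

where $G:=f(z^1)+f(z^2)-2f_*+\|d^0\|^2+\|d^1\|^2$ and $c_\kappa$ does not depend on the sequence.

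*Step 2: continuation.* For large $\kappa$ the matrix $P_\kappa-M/2$ is positive definite. By (4), every run with $P_\kappa$ then has square summable increments.

Suppose this property holds for $\kappa'$, and let $0\le\kappa<\kappa'$. Run the algorithm with $P_\kappa$ for $N_0\ge2$ sweeps and with $P_{\kappa'}$ afterwards. The resulting increments are square summable. The vectors complementary to $z^{\nu+1}$ are $w^\nu$ for $\nu<N_0$, and $w^\nu+(\kappa'-\kappa)d^\nu$ for $\nu\ge N_0$. Hence the left side of (7) is at most $c'(\kappa'-\kappa)\sum\|d^\nu\|^2$, where $c'$ depends only on $\Delta,\Lambda,C$.

If $\kappa'-\kappa\le\varepsilon/2c'$, it follows that

$$\sum_{\nu\ge0}\|d^\nu\|^2\le2c_\kappa G/\varepsilon.\tag{8}$$

The right side does not depend on $N_0$. So (8) holds for every run with $P_\kappa$. Finitely many such steps reach $\kappa=0$.

*Step 3: the rate.* We argue as in Ref. 4. By (3), $z^{\nu+1}$ solves (1) with $q$ replaced by $q+(P-M)d^\nu$. For large $\nu$, Theorem 2.4 gives a solution $\bar z$ of (1) with $\|z^{\nu+1}-\bar z\|=O(\|d^\nu\|)$. By convexity and $w^\nu(z^{\nu+1}-\bar z)\le0$,

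$$f(z^{\nu+1})-f_*\le\big(w^\nu-(P-M)d^\nu\big)(z^{\nu+1}-\bar z)\le c\|d^\nu\|^2.$$

Apply (8) to the run starting at $z^\nu$. The tails $R_\nu:=\sum_{\nu'\ge\nu}\|d^{\nu'}\|^2$ then satisfy $R_\nu\le c''(R_\nu-R_{\nu+2})$ for large $\nu$, so they decay geometrically. Hence $z^\nu$ converges at a linear root rate, and its limit solves (1) by (3). ∎

The next lemma eliminates $M$. Given functions $\delta>0$ and $\mu\ge0$ on $[0,t]$, put

$$W(s):=(\delta(s)+\mu(s)\cos^2a)\,ie^{-ia}\sin a+Ce^{ia}\cos a,\qquad F(Y):=\mathrm{Re}\int_0^tW\,\overline{Y'}\,(Y'+Y)\,ds.$$

**Lemma 4.2** (Reduction to a scalar inequality) Let all $\omega_\ell^0\in(0,1)$, and let $t_j:=-\sum_{\ell\in I_j}\log(1-\omega_\ell^0)$. Let $F_j$ be formed from functions $\delta_j,\mu_j$ on $[0,t_j]$ and a common $C>0$. Suppose that, for every $a\in(0,\pi/2)$, we have $\sum_jF_j(Y_j)\ge0$ for all complex numbers $x$ and complex functions $Y_j$ with

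$$Y_j(0)=x,\qquad\sum_j(Y_j(t_j)-x)=(\lambda-1)x.\tag{9}$$

Then there are $\Delta,\Lambda$ for which (5) holds for every positive semidefinite $M$ with unit diagonal.

**Proof** Divide $[0,t_j]$ into consecutive intervals $J_\ell$, $\ell\in I_j$, of lengths $-\log(1-\omega_\ell^0)$ and with left ends $s_\ell$. The function $e^{-(s-s_\ell)}/\omega_\ell^0$ is a probability density on $J_\ell$. Let $\Delta_{\ell\ell}$, $\Lambda_{\ell\ell}$ and $W_\ell$ be the means of $\delta_j$, $\mu_j$ and $W$ under this density.

By conjugation and continuity it suffices to consider $a\in(0,\pi/2)$. The number $(1+\lambda)/(\lambda-1)$ is imaginary, so

$$\tfrac12\mathrm{Re}\,d^*\Pi(a,P_0)d=\mathrm{Re}\sum_\ell W_\ell\,\bar d_\ell\Big(P_0d+\frac{Md}{\lambda-1}\Big)_\ell.\tag{10}$$

Write $M$ as the Gram matrix of real unit vectors $v_\ell$. Put $u_\ell:=d_\ell v_\ell$ and $x:=\sum u_\ell/(\lambda-1)$. For $\ell\in I_j$ let

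$$e_\ell:=x+u_\ell/\omega_\ell^0+\sum_{\ell'\in I_j,\ \ell'<\ell}u_{\ell'}.$$

The $\ell$th summand in (10) is $W_\ell u_\ell^*e_\ell$.

On $J_\ell$ define $Y_j(s):=e_\ell-e^{-(s-s_\ell)}u_\ell/\omega^0_\ell$. These pieces join continuously and satisfy (9). On $J_\ell$ we have $Y_j'+Y_j=e_\ell$, and $Y_j'$ is $u_\ell$ times the density. Thus

$$W_\ell u_\ell^*e_\ell=\int_{J_\ell}W\,(Y_j')^*(Y_j'+Y_j)\,ds.$$

Apply the hypothesis to each coordinate of the vector functions $Y_j$. ∎

We estimate $F$ by a change of variable. Write $W=p+ir$, and suppose that $p=p_0+p_1e^{\gamma s}$ with $p_0,p_1>0$. Put

$$\chi:=p'/p,\qquad T:=r/p,\qquad y(s):=\sqrt p\,Y\exp\Big(\frac i2\int_0^sT\Big).$$

The integrand of $F$ equals

$$p|Y'+iTY/2|^2-\tfrac14pT^2|Y|^2+p\,\mathrm{Re}\,\overline{Y'}Y=|y'|^2+(1-\chi)\mathrm{Re}\,\overline{y'}y+\tfrac14(\chi^2-2\chi-T^2)|y|^2.$$

Integrating by parts and using $\chi'=\chi(\gamma-\chi)$ gives

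$$F(Y)=\int_0^t(|y'|^2-V|y|^2)\,ds+\tfrac12\Big[(1-\chi)|y|^2\Big]_0^t,\qquad4V:=T^2+\chi^2-2(\gamma-1)\chi.\tag{11}$$

**Lemma 4.3** (Any number of blocks) Let $0<t_j\le\log3$ and $\sum_j(1-e^{-t_j})=2$. Take $\delta_j=e^{2s-t_j}$, $\mu_j=0$ and $C=1$. Then (9) implies $\sum_jF_j(Y_j)\ge0$ for every $a\in(0,\pi/2)$.

**Proof** Write $Y_j=A+Be^{-s}+Z_j$, where $A:=(1+\lambda)x/2$ and $B:=(1-\lambda)x/2$. By (9), $Z_j(0)=0$ and $\sum_jZ_j(t_j)=0$.

Fix $j$ and drop the subscript. Here $p=\cos^2a+\delta\sin^2a$ and $r=(1+\delta)\sin a\cos a$. With $\xi:=ix\sin a\cos a$ we have

$$\bar A\bar W=\delta\bar\xi+\bar x\lambda^{-1}\cos^2a,\qquad-\bar BW=\bar\xi+\delta\bar x\lambda^{-1}\sin^2a.$$

Moreover,

$$\int_0^t\delta e^{-s}(Z'+Z)=Z(t),\qquad\int_0^te^{-s}(Z'+Z)=\int_0^t(2e^{-s}-e^{-t})Z'.$$

Expanding $F$ with $Y'=Z'-Be^{-s}$ and $Y'+Y=A+Z'+Z$ therefore gives

$$F(Y)=2(1-e^{-t})|\xi|^2+\mathrm{Re}\,\bar\xi\int_0^tgZ'+F(Z)+\mathrm{Re}\big[(2\bar\xi+\bar x\lambda^{-1})Z(t)\big],\tag{12}$$

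where $g(s):=e^{2s-t}+2e^{-s}-e^{-t}-2$. The last term of (12) vanishes on summation over $j$. We show that the other three have a nonnegative sum.

Apply (11) to $Z$, with $\gamma=2$. We have $0\le\chi\le2$ and $1/3\le\delta\le3$, and

$$V=\frac{(\delta-1)^2\sin^2a\cos^2a}{4p^2}\le\frac{(\delta-1)^2}{16\delta}\le\frac1{12}.$$

Since $y(0)=0$, we have $|y(t)|^2\le1.1\|y'\|^2$ and $\|y\|\le(2t/\pi)\|y'\|\le0.7\|y'\|$. Hence $F(Z)\ge0.4\|y'\|^2$. Also $\sqrt p\,|Z'|=|y'-(\chi+iT)y/2|$ and $\chi^2+T^2=4V+2\chi\le13/3$. These give $\int p|Z'|^2\le3\|y'\|^2$, and so

$$F(Z)\ge\tfrac2{15}\int_0^tp|Z'|^2.$$

The function $g$ is convex, with $g(0)=0$, $g(t/2)\le0$ and $g(t)=e^t+e^{-t}-2\le4/3$. Its positive part is therefore supported in $[t/2,t]$, where $p\ge1$, and is at most $\frac43(2s/t-1)$ there. By the arithmetic-geometric mean inequality, $g\ge3e^{-t/3}-e^{-t}-2\ge-0.26$. Since $p\ge1/3$,

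$$\int_0^tg^2/p\le\tfrac8{27}t+3(0.26)^2t\le0.51t.$$

Finally, $2(1-e^{-t})\ge1.2t$ for $t\le\log3$. Since $0.51\le4\cdot1.2\cdot\frac2{15}$, the Cauchy-Schwarz inequality completes the proof. ∎

**Lemma 4.4** (Two blocks) Let $t_1=t_2=\pi$. Take $\delta_j=e^s$, $\mu_j=25-e^s$ and $C=7$. Then (9) implies $F(Y_1)+F(Y_2)\ge0$ for every $a\in(0,\pi/2)$.

**Proof** Passing to $(Y_1\pm Y_2)/2$, it suffices to show $F(Y)\ge0$ in two situations: when $Y(0)=0$, and when $Y(0)=1$ and $Y(\pi)=e^{ia}\cos a$.

Put $\tau:=\tan a$ and $X:=\tau^2$, and divide $W$ by $\cos^4a$. Then

$$p=p_0+e^sX^2,\qquad p_0:=32X+7,\qquad r=\tau\big((e^s+7)X+32\big).$$

Thus $\gamma=1$, $4V=\chi^2+T^2$ and $1-\chi=p_0/p$. Also

$$T=(1-\chi)T_0+\frac\chi\tau,\qquad T_0:=\frac{\tau(7X+32)}{p_0}=\frac1\tau+\frac{7(X^2-1)}{\tau p_0}.\tag{13}$$

Suppose that $0<\beta<\pi$ and $\chi^2+T^2\le(2\beta/\pi)^2$ on $[0,\pi]$. By Wirtinger's inequality, $\int(|y'|^2-(\beta/\pi)^2|y|^2)$ is minimized for given end values by the solution of its Euler equation. The minimum is

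$$\frac\beta{\pi\sin\beta}\Big[(|y(0)|^2+|y(\pi)|^2)\cos\beta-2\,\mathrm{Re}\,\overline{y(0)}y(\pi)\Big].$$

Let

$$y_0:=\sqrt{p(0)},\qquad y_1:=\sqrt{p(\pi)}\cos a,\qquad\phi:=a+\tfrac12\int_0^\pi T.$$

By (11), it suffices to find such a $\beta$ with

$$\beta\cot\beta+\tfrac\pi2(1-\chi(\pi))\ge0,\tag{14}$$

$$\frac\beta{\sin\beta}\Big[(y_0-y_1)^2\cos\beta+2y_0y_1(\cos\beta-\cos\phi)\Big]\ge\frac\pi2p_0\sin^2a.\tag{15}$$

We use $23.1<e^\pi<24$. It gives $p(\pi)\le(1+X)p(0)$, so $y_0\cos a\le y_1\le y_0$. Note also that $y_0^2\ge p_0$ and $\phi\le a+\beta$.

By (13), $\chi^2+T^2$ is convex in $\chi$. Evaluating it at $e^s=1$ and $e^s=24$ gives

$$\chi^2+T^2-1\le\max\left\{\frac{576X-526X^2-49}{(X^2+32X+7)^2},\ \frac{576X+624X^2-575X^3-49}{(24X^2+32X+7)^2}\right\}.\tag{16}$$

For $X\le1$ both fractions are at most $0.6$. This reduces to

$$614.4X^2-307.2X+78.4\ge0,\qquad1496X^3-307.2X+78.4\ge0,$$

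both of which follow from the arithmetic-geometric mean inequality. For $X\ge1$ both numerators are concave, and are at most $1$ and $580$ respectively. Both are positive at $X=1$ and negative at $X=7/4$. Hence (16) is at most $0.15$ on $[1,7/4]$, and is negative for $X\ge7/4$. We treat these three ranges in turn.

*Case 1: $X\le1$.* Here $T\ge T_0\ge\sin2a\ge\tau$, because $(7X+32)(1+X)-2p_0=(1-X)(18-7X)\ge0$. From $\chi\le24X^2/p_0$, $p_0^2\ge896X$ and (13) we obtain $T-T_0\le3\tau/16$. The weighted mean inequality gives $24X^2+32X+7\ge63X^{3/2}$, so $\chi\le8\tau/21$. Thus

$$\sqrt{\chi^2+T^2}\le T+\frac{\chi^2}{2T}\le T_0+\Big(\frac3{16}+\frac{32}{441}\Big)\tau.$$

Together with (16), this permits the choice

$$\beta:=\min\{2,\ \tfrac\pi2T_0+0.41\tau\}.$$

Then $\beta\cot\beta\ge-0.916$ and $\frac\pi2(1-\chi(\pi))\ge\frac\pi2\cdot\frac{13}{21}>0.97$. This proves (14).

Since $\cos a\ge1/\sqrt2$, we have $\pi\cos a+0.41/\cos a\ge2.8$, and so $\beta\ge2.8\sin a$. Since $a\ge\pi\tau/4$, we have $\beta+2h\le\phi<\pi$ with $h:=3\tau/16$. Using $\cot\beta\ge-0.458$ and $h\le3/16$,

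$$\frac{\cos\beta-\cos\phi}{\sin\beta}\ge\sin2h+2\cot\beta\sin^2h\ge1.78h\ge\frac\tau3.$$

The left side of (15) is therefore at least

$$y_0^2\Big[\tfrac23\beta\tau\cos a-0.916(1-\cos a)^2\Big]\ge p_0\sin^2a\,\big[1.86-0.916\tan^2(\pi/8)\big]\ge1.7p_0\sin^2a.$$

This proves (15).

*Case 2: $1\le X\le7/4$.* By (16) we may take $\beta:=1.7$. Then $\beta\cot\beta>-0.23$ and $1-\chi(\pi)>0.46$, which gives (14).

By (13), $\phi\ge a+\pi/(2\tau)$. This bound decreases with $a$ and exceeds $2.11$ at $X=7/4$. Since $\phi<\pi$, we have $\cos\phi<-0.513$, while $\cos\beta>-0.129$. Moreover $y_1\ge\frac56y_0$, because

$$36p(\pi)-25(1+X)p(0)\ge-25X^3+3X^2+177X+77>0.$$

The left side of (15) is thus at least $1.7y_0^2(\frac53\cdot0.384-0.129/36)>p_0$. The right side is at most $\frac\pi2\cdot\frac7{11}p_0<p_0$.

*Case 3: $X\ge7/4$.* Take $\beta:=\pi/2$. Then (14) is immediate, and (15) becomes

$$\sin(\phi-\pi/2)\ge R:=\frac{p_0\sin^2a}{2y_0y_1}.$$

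The inequality $\log u\ge2(u-1)/(u+1)$ for $u\ge1$ gives

$$\int_0^\pi(1-\chi)=\log\frac{e^\pi(p_0+X^2)}{p_0+e^\pi X^2}\ge\frac{(1-e^{-\pi})p_0}{X^2+(1+e^{-\pi})p_0/2}\ge\frac{0.956\,p_0}{X^2+17X+4}.$$

Since $\pi/2-a\le1/\tau$, it follows from (13) that

$$\tau(\phi-\pi/2)\ge0.57+\frac{3.34(X^2-1)}{X^2+17X+4}\ge0.57+\frac{3.34(X-1)}{X+17}\ge\frac{3.9(X+1.5)}{X+17}=:\tau\theta.$$

We have $\theta\le0.6$, because $0.6\tau^3-3.9\tau^2+10.2\tau-5.85$ is increasing and is positive at $\tau=1$. Since $\phi<\pi$,

$$\tau\sin(\phi-\pi/2)\ge0.94\,\tau\theta\ge\frac{3.66(X+1.5)}{X+17}.$$

On the other hand, $X^2/p_0\ge(X-1/4)/32$. Hence $p(0)/p_0\ge(X+31)/32$ and $p(\pi)/p_0\ge23(X+1)/32$, so that

$$(\tau R)^2\le\frac{256}{23}\cdot\frac{X^3}{(X+1)^2(X+31)}.$$

Now $256/23\le\frac56(3.66)^2$, and expansion shows that

$$(X+1)^2(X+1.5)^2(X+31)-\tfrac56X^3(X+17)^2\ge7X^2(X^2-11X+42)>0.$$

This proves (15). ∎

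We can now state the convergence result.

**Theorem 4.5** (Linear convergence of parallel SOR) Let $M$ be symmetric positive semidefinite with positive diagonal, let (1) be solvable, and let all $\omega_\ell\in(0,1)$. Assume one of the following:

(a) $\rho_j>1/3$ for all $j$, and $\sum_j(1-\rho_j)<2$;

(b) $k=2$ and $\rho_1,\rho_2>e^{-\pi}$.

Then, from every $z^0\ge0$, the iterates of Algorithm 2.1 converge to a solution of (1) at a linear root rate.

**Proof** Choose $\omega_\ell^0\in(\omega_\ell,1)$ for which the assumption still holds. By Lemmas 4.1 and 4.2 it suffices to verify the scalar inequality.

In case (a), append further intervals of lengths at most $\log3$ until $\sum(1-e^{-t_j})=2$, and put $Y_j\equiv x$ on them. In case (b), extend each $Y_j$ by a constant to $[0,\pi]$. Neither operation changes (9) or $\sum F_j(Y_j)$. Now apply Lemma 4.3 or Lemma 4.4. ∎

By Theorem 3.2, the inequality $\sum_j(1-\rho_j)<2$ in (a) is necessary for convergence on all these problems. In Theorem 3.3 we have $\rho_j=\exp(-2m\,\mathrm{artanh}\sin(\pi/2m))$, which tends to $e^{-\pi}$. So the constant in (b) cannot be lowered.

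**Theorem 4.6** (Worst-case relaxation interval) Take $k$ blocks of $m$ rows and a common factor $\omega>0$. Call $\omega$ *safe* if Algorithm 2.1 converges from every $z^0\ge0$ for every solvable problem (1) with $M$ symmetric positive semidefinite of positive diagonal.

(i) For $k\ge3$, $\omega$ is safe if and only if $\omega<1-(1-2/k)^{1/m}$.

(ii) For $k=2$ and $m\ge2$, $\omega$ is safe if $\omega<1-e^{-\pi/m}$, and is not safe if $\omega\ge2/(1+\csc(\pi/2m))$. The two limits differ by $O(m^{-3})$.

Strictly above the limit in (i), or the upper limit in (ii), the algorithm cycles on a positive definite problem.

**Proof** For $\omega<1$ we have $\rho_j=(1-\omega)^m$, and $1-2/k\ge1/3$ when $k\ge3$. So Theorem 4.5 gives the safe ranges. Theorems 3.2 and 3.3 give cycles at the stated limits, and Lemma 3.1 gives positive definite examples for all larger factors. Finally,

$$\frac2{1+\csc(\pi/2m)}=1-\exp\big(-2\,\mathrm{artanh}\sin(\pi/2m)\big)=1-\exp\big(-\pi/m+O(m^{-3})\big).\qquad∎$$

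**Remark 4.7** Suppose that consecutive rows of a block have a common factor and are mutually uncoupled in $M$. Their vectors $v_\ell$ are then orthonormal, and the proof of Lemma 4.2 goes through with a single interval for all of them and $u:=\sum d_\ell v_\ell$. Such a group contributes only one factor to $\rho_j$. Under a multicolor ordering of each block, $m$ in the safe ranges may therefore be replaced by the number of colors, however large the blocks are.

**Remark 4.8** For the linear program $\min\{cx: Ax\ge b,\ x\ge0\}$, Ref. 1 applies parallel SOR to

$$\min_{(u,v)\ge0}\ \tfrac12\|A^Tu+v-c\|^2-\varepsilon bu,\qquad\varepsilon>0.$$

If the program is feasible and $A$ has no zero row, Theorem 4.5 applies to this problem. For $k\ge3$, the limit in Theorem 4.6(i) cannot be raised within this class either. The one-variable program with $c=1$, $b=0$ and $A$ a column of $km-1$ ones gives exactly the problem of Theorem 3.2.

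## 5. Conclusion

On solvable positive semidefinite problems with $k\ge3$ equal blocks, the matrix of ones is a worst case for parallel SOR, and it determines the safe interval exactly. With two blocks the obstruction is a rotation, and the sharp condition valid for all block sizes is $\rho_1,\rho_2>e^{-\pi}$. For two blocks of a fixed size $m\ge2$ we have not closed the gap of order $m^{-3}$ in Theorem 4.6(ii); we expect the upper limit to be the true one. The exact region for unequal blocks when some $\rho_j\le1/3$ also remains open.
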